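\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\est}{\mathrm{est}}

\begin{document}
\title{Quantum oracle identification without the promise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oracle identification asks for an $N$-bit string $x$, accessible through queries, that is promised to be one of $M$ known candidates. We ask what can be done when $x$ is arbitrary. Finding the nearest candidate then takes $\Omega(N)$ quantum queries, even for $M=2$. We show that $O(\sqrt{N\log M})$ queries nevertheless suffice to output a string that is \emph{at least as close} to $x$ as the nearest candidate, with no additive or multiplicative loss. For $M>N$ this is within a factor $O(\sqrt{\log N})$ of Kothari's tight bound $Q$ for the promise problem. The same algorithm makes the optimal number $O(Q)$ of queries whenever the relative distance from $x$ to the candidates is at most $(\log M/N)^{\Omega(1)}$.

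We also prove tight bounds, for arbitrary $x$, when a factor $1+\eps$ in distance is allowed. For $\eps$ down to a fixed power of $\log M/N$, and $M$ not too small, the complexity is $\Theta(Q)$ if any string may be output and $\Theta(Q/\sqrt{\eps})$ if the output must be a candidate. The main idea is that van Dam's approximate oracle interrogation gives a quantum algorithm the option that learning theory calls abstention.
\end{abstract}

\section{Introduction}

An algorithm for oracle identification knows a set $\C\subseteq\{0,1\}^N$ of at most $M$ strings, and must determine an unknown $x\in\C$ by querying its bits. Unstructured search and exact learning with membership queries both have this form. Following work of Ambainis et al.\ \cite{AIK+04,AIK+07}, Kothari determined the quantum query complexity of the hardest set of each size. To state his result we fix some notation for the whole paper:
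\[
m=\ln M,\qquad \nu=\frac mN,\qquad \ell(D)=1+\ln\frac ND,\qquad k=\frac{m}{\ell(m)},\qquad Q=\sqrt{Nk}.
\]

\begin{theorem}[\cite{Kot14}]\label{thm:kothari}
For $N<M\le 2^N$, the worst-case bounded-error quantum query complexity of oracle identification is $\Theta(Q)$.
\end{theorem}

The algorithm behind this theorem discards a candidate as soon as it disagrees with one observed bit, so it relies on the promise $x\in\C$. In this paper $x$ is arbitrary. Write $\err(z)=|x\oplus z|$ for the Hamming distance from $z$ to $x$, and let
\[
d=\min_{y\in\C}\err(y).
\]
The \emph{agnostic identification problem} is to output a string $z\in\{0,1\}^N$ with $\err(z)\le d$. When $x\in\C$ the only valid answer is $x$, so this extends oracle identification to all inputs.

It is essential that $z$ may lie outside $\C$. For $\C=\{0^N,1^N\}$, naming the nearer candidate is the majority problem, which needs $\Omega(N)$ quantum queries \cite{BBC+01}. Matching the nearer candidate is much easier.

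\begin{proposition}\label{prop:two}
With two candidates, agnostic identification has worst-case quantum query complexity $\Theta(N^{1/3})$.
\end{proposition}

For $M>N$, classical algorithms need $\Omega(N)$ queries even when $d=0$. Given $d$, a quantum algorithm can apply Theorem~\ref{thm:kothari} to the set of strings within distance $d$ of $\C$. This costs $O(Q+\sqrt{Nd})$ queries, which exceeds the promise bound once $d\gg k$ and is linear at a constant error rate. At that error rate, choosing a candidate by random sampling and then repairing its excess errors one at a time gives $O(N^{2/3}m^{1/3})$. Our main result is that the distance to $\C$ hardly matters.

\begin{theorem}\label{thm:main}
Let $N<M\le2^N$ and $|\C|\le M$. There is a quantum algorithm that always makes $O(\sqrt{N\log M})$ queries and has the following property. For every $x\in\{0,1\}^N$, with probability at least $2/3$, it outputs a string $z$ with $\err(z)\le d$ after
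\[
O\left(\sqrt{\frac{N\ln M}{1+\ln\bigl(N/\max\{d,\ln M\}\bigr)}}\right)
\]
queries. The algorithm is not given $d$.
\end{theorem}

If $d/N\le\nu^{c}$ for a constant $c>0$, the bound is $O(Q)$, which is optimal by Theorem~\ref{thm:kothari}. For instance, with polynomially many candidates, $O(\sqrt N)$ queries suffice for every $d\le N^{0.99}$. For larger $d$ we leave a gap of $O(\sqrt{\ell(m)})$. The gap disappears if we allow a vanishing relative loss.

\begin{theorem}\label{thm:improper}
Let $N<M\le 2^N$ and $\nu^{1/5}\le\eps\le1$. The worst-case quantum query complexity of finding $z\in\{0,1\}^N$ with $\err(z)\le(1+\eps)d$, for arbitrary $x$, is $\Theta(Q)$.
\end{theorem}

The implied constants do not depend on $\eps$. This changes if the output has to be a candidate, and we determine by how much.

\begin{theorem}\label{thm:proper}
Let $N<M\le 2^N$ and $\nu^{1/40}\le\eps\le1$. For arbitrary $x$, a string $y\in\C$ with $\err(y)\le(1+\eps)d$ can be found with $O(Q/\sqrt\eps)$ quantum queries. There is an absolute constant $c_0$ such that, if $k\ge c_0\ln(2/\eps)$, some $\C$ of size at most $M$ requires $\Omega(Q/\sqrt\eps)$ queries.
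\end{theorem}

The condition on $k$ holds throughout the stated range of $\eps$ once $\log M$ exceeds a constant multiple of $\log^2N$.

The proof of Theorem~\ref{thm:main} has two ingredients. The first handles candidates that are too close in quality to be ranked. Suppose two of them differ in $n$ positions. On average they make exactly $n/2$ errors there. Van Dam \cite{vDam98} showed that $O(t)$ quantum queries produce a guess for any $n$ bits with only $n/2-\sqrt{tn}$ errors. The gain grows like $\sqrt n$, and so does the sampling error in comparing the two candidates. A single choice of $t$ therefore pays for the sampling error at every sufficiently large distance. Either we beat all of $\C$ in this way, or the best candidate is confined to a small known ball.

This dichotomy comes from classical learning with abstention, where the learner may decline to predict at a price slightly below $1/2$. Our Lemma~\ref{lem:dichotomy} adapts the mid-point algorithm of Puchkin and Zhivotovskiy \cite{PZ21}, which builds on work of Bousquet and Zhivotovskiy \cite{BZ21} and of Audibert \cite{Aud07}. In those papers on abstention, the option is an assumption of the model. Here it is implemented with queries, and the output is an ordinary string.

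The second ingredient handles the small ball. We repair random errors with Grover's algorithm, and use each one to reweight the candidates in the manner of multiplicative weights \cite{LW94}. The multiplier is a power of the inverse error rate, which yields the logarithm in the denominator of Theorem~\ref{thm:main}. It plays the role that Heged\H{u}s' ordering plays in \cite{Kot14}. Every repair is verified, so expected costs add and no composition theorem is needed.

Later proofs and extensions of Kothari's bound are based on classical decision trees \cite{LL16,Tag21,CMP22}, and when applied to identification they retain the promise. So do the robust algorithms of \cite{AIK+07}, where the noise is in the oracle's answers. Salmon, Strelchuk and Gur \cite{SSG23} use Grover's algorithm to obtain random counterexamples in realizable PAC learning. Quantum agnostic learning is usually studied with a positive additive excess error; see \cite{AdW17}. We are not aware of earlier work on zero excess error in this model.

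Section~\ref{sec:alg} develops the algorithm and proves the $O(\sqrt{N\log M})$ bound. Section~\ref{sec:repair} completes Theorem~\ref{thm:main}. The approximation algorithms are in Section~\ref{sec:apps}, and the new lower bounds are in the appendices.

\section{Agnostic identification algorithm}\label{sec:alg}

Fix $x$ and a string $y^*\in\C$ with $\err(y^*)=d$. Except in Proposition~\ref{prop:two}, we assume $N<M\le2^N$. We may also assume that $\nu$ is below a small absolute constant, since otherwise $Q=\Omega(N)$ and we can read all of $x$. In particular, $N$ and $m$ are large. We use three standard facts.

\begin{enumerate}
\item[(F1)] If $j\ge1$ of $N$ positions are marked, a uniformly random marked position can be found with zero error and $O(\sqrt{N/j})$ expected queries, without knowing $j$ \cite{BBHT98}.
\item[(F2)] If at most $s$ of $n$ positions are marked, where $s\ge1$ is known, all of them can be found with certainty using $O(\sqrt{ns})$ queries. Indeed, for $j=\min\{\lfloor s\rfloor,n\},\dots,1$, run the exact search for $j$ marked positions \cite{BHMT02}, and remove its output if it is marked. At most $j$ marked positions remain before step $j$.
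\item[(F3)] A sum of independent $\{0,1\}$ variables with mean at most $\mu$ exceeds $6\mu$ with probability at most $2^{-6\mu}$.
\end{enumerate}

\subsection{Two candidates}

We start with a form of van Dam's approximate interrogation \cite{vDam98}. We include a proof because we need a high-probability statement.

\begin{lemma}\label{lem:vandam}
Let $t\ge1$, and let $y,y'$ be known strings with $n=|y\oplus y'|\ge16t$. With at most $48t$ queries we can output a string $z$ that, with probability at least $1-2\exp(-2t)$, satisfies
\[
\err(z)\le\tfrac12\bigl(\err(y)+\err(y')\bigr)-\sqrt{tn}.
\]
\end{lemma}

\begin{proof}
Where $y$ and $y'$ agree, let $z$ agree with them. It suffices to make at most $n/2-\sqrt{tn}$ errors on the other $n$ positions. Put $p=8t/n\le1/2$, and consider the state
\[
\bigotimes_i\Bigl(\sqrt{1-p}\,|0\rangle+(-1)^{x_i}\sqrt p\,|1\rangle\Bigr),
\]
with one qubit for each of these positions. Measuring in the Hadamard basis returns each $x_i$ independently with probability $\frac12+\sqrt{p(1-p)}\ge\frac12+2\sqrt{t/n}$. By Hoeffding's inequality, there are more than $n/2-\sqrt{tn}$ errors with probability at most $\exp(-2t)$.

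We actually prepare the normalized projection of this state onto basis strings of weight at most $48t$. Its phases can be applied with at most $48t$ queries. By (F3), it is within trace distance $2^{-24t}$ of the product state.
\end{proof}

This gives the upper bound in Proposition~\ref{prop:two}. Let $\C=\{y,y'\}$, $n=|y\oplus y'|$ and $t=n^{1/3}$. If $n$ is below a large constant, read the $n$ bits. Otherwise, amplitude estimation \cite{BHMT02} on these bits uses $O(t)$ queries to estimate $\err(y)-\err(y')$ within $n/t$, with probability at least $0.8$. If the estimate exceeds $n/t$ in absolute value, its sign identifies the better candidate. If not, the average of the two errors is at most $d+n/t=d+\sqrt{tn}$, and we apply Lemma~\ref{lem:vandam}. The lower bound is in Appendix~\ref{app:two}.

\subsection{Estimating the distances}

To compare many candidates at once, we learn $x$ on a random set of positions. This is cheaper if we already know a string close to $x$.

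\begin{lemma}\label{lem:estimate}
Suppose we know $y_0$ and $D\in[1,N]$ with $\err(y_0)\le D$. Let $0<u\le D$, and put $\delta(R)=\sqrt{uR}+u$. With $O((m/u)\sqrt{ND})$ queries we can compute numbers $\est(y)$ such that, with probability at least $1-4/M^2$, for all $y,y'\in\C$,
\begin{align}
|\est(y)-\err(y)|&\le\delta(\err(y)),\label{eq:single}\\
\bigl|(\est(y)-\est(y'))-(\err(y)-\err(y'))\bigr|&\le\delta(|y\oplus y'|).\label{eq:pair}
\end{align}
\end{lemma}

\begin{proof}
Put each position in a set $S$ independently with probability $\rho=\min\{1,8m/u\}$. Except with probability $2/M^2$, we have $|S|\le6\rho N$, and $y_0$ has at most $6\rho D$ errors in $S$. This is trivial if $\rho=1$, and otherwise follows from (F3) and $\rho D\ge8m$. By (F2), we then learn $x$ on $S$ with $O(\rho\sqrt{ND})$ queries. We never exceed this budget, even if the conditions fail. Let $\est(y)$ be $1/\rho$ times the number of errors of $y$ in $S$.

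If $\rho=1$, the estimates are exact. Otherwise, each deviation in \eqref{eq:single} and \eqref{eq:pair} is a sum of $R$ independent centered variables, where $R$ is the argument of $\delta$. Each variable has absolute value and variance at most $1/\rho$. By Bernstein's inequality, the deviation exceeds $\sqrt{8mR/\rho}+8m/(3\rho)\le\delta(R)$ with probability at most $2\exp(-4m)$. A union bound over at most $M^2$ deviations finishes the proof.
\end{proof}

We obtain a suitable $y_0$ by repeatedly halving $D$.

\begin{lemma}\label{lem:rough}
Given $D_0\in[1,N]$, we can output $y_0\in\C$ and $D\in[D_0,N]$ using $O(m\sqrt{N/D})$ queries. With probability at least $0.99$, we have $\err(y_0)\le D$, and either $D<2D_0$ or $D\le8d$.
\end{lemma}

\begin{proof}
Start with $D=N$ and any $y_0\in\C$. While $D\ge2D_0$, apply Lemma~\ref{lem:estimate} with $u=D/32$, and let $\hat y$ minimize $\est$. If $\est(\hat y)\le D/4$, replace $(y_0,D)$ by $(\hat y,D/2)$. Otherwise stop.

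Since $\delta(R)\le R/4+2u$, inequality \eqref{eq:single} gives
\[
\tfrac34\err(y)-D/16\le\est(y)\le\tfrac54\err(y)+D/16.
\]
Thus $\est(\hat y)\le D/4$ implies $\err(\hat y)\le D/2$, which preserves the invariant $\err(y_0)\le D$. If $\est(\hat y)>D/4$, then $\est(y^*)>D/4$, so $d>3D/20$. The costs form a geometric series, and the total failure probability is $O(\log N/M^2)$.
\end{proof}

\subsection{Basic algorithm}

We can now prove the dichotomy described in the introduction.

\begin{lemma}\label{lem:dichotomy}
Suppose we have estimates satisfying \eqref{eq:pair} with $u\ge1$. With $O(u)$ further queries we can do one of the following, and we know which:
\begin{enumerate}
\item[(a)] output a string $z$ that has $\err(z)\le d$ with probability at least $0.99$;
\item[(b)] output $\hat y\in\C$ with $|\hat y\oplus y^*|\le256u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat y$ minimize $\est$. Call $y\in\C$ \emph{plausible} if $\est(y)-\est(\hat y)\le\delta(|y\oplus\hat y|)$. By \eqref{eq:pair}, $y^*$ is plausible. Let $y'$ be a plausible string farthest from $\hat y$, and put $R=|y'\oplus\hat y|$. Then $|y^*\oplus\hat y|\le R$, so (b) holds if $R\le256u$.

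Suppose $R>256u$. Two applications of \eqref{eq:pair} give $\err(\hat y)\le d+\delta(R)$ and $\err(y')\le\err(\hat y)+2\delta(R)$. Hence
\[
\tfrac12\bigl(\err(\hat y)+\err(y')\bigr)\le d+2\delta(R)\le d+\sqrt{16uR}.
\]
Lemma~\ref{lem:vandam} with $t=16u$ now gives (a).
\end{proof}

\begin{algorithm}[ht]
\caption{Basic algorithm}\label{alg:basic}
\begin{algorithmic}[1]
\State Obtain $y_0$ and $D$ from Lemma~\ref{lem:rough} with $D_0=m$.
\State Apply Lemmas~\ref{lem:estimate} and~\ref{lem:dichotomy} with $u=\sqrt{mD}$. In case (a), return $z$.
\State Starting from $z=\hat y$, repeatedly find and correct an error of $z$ using (F1). Return $z$ after $O(\sqrt{Nm})$ queries.
\end{algorithmic}
\end{algorithm}

The first two steps of Algorithm~\ref{alg:basic} cost $O(\sqrt{Nm})$ queries. Suppose they succeed and end in case (b). Then $\hat y$ has $e_0\le d+256\sqrt{mD}$ errors, where $D\le8d+2m$. It follows that $\sqrt{e_0}\le\sqrt d+O(\sqrt m)$. If $e_0>d$, the expected cost of reaching $d$ errors is at most a constant times
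\begin{equation}\label{eq:sum}
\sum_{j=d+1}^{e_0}\sqrt{N/j}\le2\sqrt N\bigl(\sqrt{e_0}-\sqrt d\bigr)=O(\sqrt{Nm}).
\end{equation}
By Markov's inequality, a large enough constant in step 3 gives success probability $0.9$ for that step. We need not detect when the target is reached, because further corrections cannot hurt. Thus $O(\sqrt{N\log M})$ queries suffice for every $x$.

\subsection{Final algorithm}

To save the factor $\sqrt{\ell(D)}$ we take a smaller sample. This leaves more errors to correct and fewer queries to correct them with. Algorithm~\ref{alg:final} compensates with the faster repair procedure of the next section.

\begin{algorithm}[ht]
\caption{Final algorithm}\label{alg:final}
\begin{algorithmic}[1]
\State Obtain $y_0$ and $D$ from Lemma~\ref{lem:rough} with $D_0=m\,\ell(m)$. Put $L=\ell(D)$.
\State Apply Lemmas~\ref{lem:estimate} and~\ref{lem:dichotomy} with $u=\sqrt{mDL}$. In case (a), return $z$.
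\State Run $\textsc{Repair}(\hat y,\lceil256u\rceil,D)$ for $O(\sqrt{Nm/L})$ queries, and return its current string.
\end{algorithmic}
\end{algorithm}

\section{Repairing errors with weighted candidates}\label{sec:repair}

\subsection{The repair procedure}

Each candidate near $\hat y$ proposes a small set of positions to flip. We test some of these proposals classically. We also sample errors with (F1), and reward the candidates that predicted them. If the rewards raise the total weight quickly, then the proposals contain many errors, and the classical tests find them. If they do not, then $y^*$ cannot be rewarded often, since its weight is at most the total.

\begin{algorithm}[ht]
\caption{$\textsc{Repair}(\hat y,r,D)$, for an integer $r\ge1$ and $D\in[1,N]$}\label{alg:repair}
\begin{algorithmic}[1]
\State Put $L=\ell(D)$, $K=\exp(L/4)$, $B=\lceil\sqrt{N/D}\,\rceil$ and $z=\hat y$.
\State For each $y\in\C$ with $|y\oplus\hat y|\le r$, put $A_y=\{i:y_i\ne\hat y_i\}$ and $w_y=1$.
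\Loop
\State \emph{Tests.} Do the following $B$ times. Draw $y$ with probability proportional to $w_y$, and $j\in\{1,\dots,r\}$ uniformly. If $A_y$ has a $j$th element $i$, query it and set $z_i=x_i$.
\State \emph{Search.} Use (F1) to find a uniformly random $i$ with $z_i\ne x_i$. Set $z_i=x_i$, and multiply $w_y$ by $K$ for every $y$ with $i\in A_y$.
\EndLoop
\end{algorithmic}
\end{algorithm}

The procedure runs until its caller stops it. Let $E$ be the current set of errors of $z$, and write $e=|E|$ and $a=|E\cap A_{y^*}|$. The set $E$ only shrinks, and $z$ agrees with $\hat y$ on $E$. Each element of $E\setminus A_{y^*}$ is therefore an error of $y^*$, so
\begin{equation}\label{eq:ead}
e\le a+d.
\end{equation}

\begin{lemma}\label{lem:repair}
Suppose $|\hat y\oplus y^*|\le r$ and $e_0=\err(\hat y)=O(D)$.
\begin{enumerate}
\item[(i)] Let $\gamma,h>0$, and let $g\ge e_0-h$ be a nonnegative integer. The expected number of queries until the first moment at which $a\le\gamma\sqrt e$ or $e\le h$ is
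\[
O\left(\sqrt{\frac ND}+\frac{\sqrt N}{\gamma L}\left(m+\Bigl(\frac DN\Bigr)^{1/4}\frac{rg}{h}\right)\right).
\]
\item[(ii)] From any moment between tests or searches at which there are $e$ errors, and for any integer $0\le e'\le e$, the expected number of further queries until at most $e'$ errors remain is $O\bigl(\sqrt{N/D}+\sqrt N(\sqrt e-\sqrt{e'})\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A search that starts with $j$ errors has expected cost $O(\sqrt{N/j})$. Since $j\le e_0=O(D)$, this also covers the $B$ tests preceding it. Different searches start with different values of $j$. Summing as in \eqref{eq:sum}, and adding one last group of tests, proves (ii).

For (i), call a round of the loop \emph{active} if the stated moment has not occurred by the start of its search. This is decided before the outcome of that search is known. There are at most $N$ active rounds, and sums over $t$ below range over them. Let $W=\sum_yw_y$ and
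\[
\bar a=\frac1W\sum_yw_y\,|E\cap A_y|.
\]
A subscript $t$ denotes the value at the start of the search in round $t$.

We first consider the tests. Given the past, a test corrects an error with probability $\bar a/r$. At most $g$ errors are corrected while $e>h$. Hence the sum of $\bar a$ over all tests made while $e>h$ has expectation at most $rg$. All $B$ tests of an active round $t$ are of this kind. Each has $\bar a\ge\bar a_t$, because the weights are fixed during the tests and $E$ shrinks. Therefore
\begin{equation}\label{eq:tests}
\Ex\sum_t\bar a_t\le\frac{rg}{B}.
\end{equation}

Now consider the search in an active round $t$. It increases $\ln w_{y^*}$ by $(L/4)\,a_t/e_t$ in conditional expectation. It multiplies $W$ by a factor with conditional mean $1+(K-1)\bar a_t/e_t$. So it increases $\ln W$ by at most $K\bar a_t/h$ in conditional expectation. Initially $\ln w_{y^*}=0$ and $\ln W\le m$, and $w_{y^*}\le W$ always holds. With \eqref{eq:tests}, this gives
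\begin{equation}\label{eq:potential}
\frac L4\,\Ex\sum_t\frac{a_t}{e_t}\le m+\frac KB\cdot\frac{rg}{h}.
\end{equation}

In an active round $a_t>\gamma\sqrt{e_t}$, so $\sqrt{N/e_t}\le(\sqrt N/\gamma)\,a_t/e_t$. The expected cost of all active rounds is thus $O(\sqrt N/\gamma)\cdot\Ex\sum_ta_t/e_t$. At most $B$ other queries precede the stated moment. The claim follows from \eqref{eq:potential} and $K/B=O((D/N)^{1/4})$.
\end{proof}

\subsection{Algorithm analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:final}, and put $\kappa=m/L$ and $T=\sqrt{N\kappa}$. Since $D\ge m\,\ell(m)\ge m$, we have $L\le\ell(m)$ and $D\ge mL$. Thus $1\le u\le D$, as the lemmas require.

Step 1 costs $O(m\sqrt{N/D})=O(T)$ queries. Lemma~\ref{lem:estimate} costs $O((m/u)\sqrt{ND})=O(T)$. Lemma~\ref{lem:dichotomy} costs $O(u)$, and
\[
u=TL\sqrt{D/N}=TL\exp\bigl((1-L)/2\bigr)=O(T).
\]
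The whole algorithm therefore makes $O(T)$ queries, and $T\le\sqrt{Nm}$ always.

Assume that the conclusions of Lemmas~\ref{lem:estimate} and~\ref{lem:rough} hold, and put $h=\max\{d,\kappa\}$. We claim that
\begin{equation}\label{eq:D}
\ell(\max\{d,m\})\le4L\qquad\text{and}\qquad D\le8hL^2.
\end{equation}
If $D\le8d$, then $\ell(d)\le L+\ln8\le4L$, and both claims follow. Otherwise $D<2m\,\ell(m)$. Then $L\ge\ell(m)-\ln(2\ell(m))\ge\ell(m)/2$, as $\nu$ is small, and so $D\le4mL=4\kappa L^2$. This proves \eqref{eq:D}. Its first part shows that $T$ satisfies the bound in the theorem.

It remains to prove correctness in case (b). Here $r=\lceil256u\rceil$ and $e_0\le d+r=O(D)$, using $d\le\err(y_0)\le D$. Apply Lemma~\ref{lem:repair}(i) with this $h$, with $\gamma=\sqrt\kappa$ and with $g=r$. By \eqref{eq:D},
\[
\Bigl(\frac DN\Bigr)^{1/4}\frac{r^2}{h}=O\bigl(\exp(-L/4)\,mL^3\bigr)=O(m).
\]
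Also $\sqrt{N/D}\le T$, since $D\kappa\ge m^2\ge1$. So after $O(T)$ expected queries, either $e\le h$ or $a\le\sqrt{\kappa e}$. In the second case, \eqref{eq:ead} gives $e-d\le\sqrt{\kappa e}$. In both cases $\sqrt e\le\sqrt d+\sqrt\kappa$.

By Lemma~\ref{lem:repair}(ii), another $O(T)$ expected queries leave at most $d$ errors. By Markov's inequality, step 3 succeeds with probability at least $0.9$ if its constant is large enough. The failure probabilities sum to less than $1/3$.
\end{proof}

\section{Other applications}\label{sec:apps}

\subsection{Approximating the optimal distance}

When $x$ is far from $\C$ and a relative loss is allowed, sampling alone is enough.

\begin{lemma}\label{lem:far}
Suppose we know $y_0$ and $D\in[1,N]$ with $\err(y_0)\le D\le8d$, and let $0<\eps\le1$. With $O(m\eps^{-2}\sqrt{N/D})$ queries we can find, with probability at least $0.99$, a string $y\in\C$ with $\err(y)\le(1+\eps)d$.
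\end{lemma}

\begin{proof}
Put $\eta=\eps/8$, apply Lemma~\ref{lem:estimate} with $u=\eta^2D/16$, and let $y$ minimize $\est$. We have $\delta(R)\le\eta R+2u/\eta\le\eta R+\eta d$. Applying \eqref{eq:single} to $y$ and $y^*$ gives $(1-\eta)\err(y)\le(1+3\eta)d$, which suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
Inputs with $d=0$ give the lower bound, by Theorem~\ref{thm:kothari}. For the upper bound, run step 1 of Algorithm~\ref{alg:final}, at cost $O(Q)$. If $D\le N\nu^{1/10}$, then $L\ge\ell(m)/10$, and the rest of that algorithm costs $O(Q)$. Otherwise $D\ge2D_0$, since $\nu$ is small, so $D\le8d$ whenever step 1 succeeded. We then use Lemma~\ref{lem:far}, whose cost is
\[
O\bigl(m\,\nu^{-2/5-1/20}\bigr)=O\bigl(\sqrt{Nm}\,\nu^{1/20}\bigr)=O(Q).\qedhere
\]
\end{proof}

\subsection{Finding an approximately nearest candidate}

To output a member of $\C$, we run the repair procedure for longer and then round its string to a candidate.

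\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:proper}]
Apply Lemma~\ref{lem:rough} with
\[
D_0=m\,\ell(m)/\eps^4\le N\nu^{9/10}\ell(m)\le N.
\]
This costs $O(Q)$ queries. Assume it succeeds. If $D\ge2D_0$, then $D\le8d$, and Lemma~\ref{lem:far} finishes with $O(Q)$ queries.

Otherwise, run $\textsc{Repair}(y_0,r,D)$ with $r=\lceil2D\rceil$ for $O(Q/\sqrt\eps)$ queries. Output a string $y\in\C$ nearest to the resulting $z$. Lemma~\ref{lem:repair} applies, since $|y_0\oplus y^*|\le D+d\le r$. Take $g=r$, $h=k/\eps$ and $\gamma=\sqrt{\eps k}/4$. From $D<2D_0$ we get $\ell(D)=\Omega(\ell(m))$, and
\[
\Bigl(\frac DN\Bigr)^{1/4}\frac{r^2}{h}=O\bigl(m\,\nu^{1/4}\eps^{-8}\ell(m)^{13/4}\bigr)=O\bigl(m\,\nu^{1/20}\ell(m)^{13/4}\bigr)=O(m).
\]
Also $\sqrt{N/D}\le Q$. So the moment in Lemma~\ref{lem:repair}(i) occurs after $O(Q/\sqrt\eps)$ expected queries.

If $e\le h$ at that moment, another $O(Q/\sqrt\eps)$ expected queries give $a=e=0$. If $e>h$, then $a\le\gamma\sqrt e\le\eps e/4$, and \eqref{eq:ead} gives $a\le\eps d/3$. Since $a$ never increases, with probability at least $0.9$ we have $a\le\eps d/3$ when the procedure is stopped.

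The strings $z$ and $x$ differ exactly on $E$. There, $y^*$ agrees with $x$ in $a$ positions and with $z$ in $e-a$ positions. Hence $|z\oplus y^*|=d+2a-e$, and
\[
\err(y)\le|z\oplus y|+e\le|z\oplus y^*|+e=d+2a\le(1+\eps)d.\qedhere
\]
\end{proof}

\subsection{Quantum learning theory}

View $x$ as an arbitrary Boolean function on $N$ points, and $\C$ as a concept class. Theorem~\ref{thm:main} then describes an improper agnostic learner with quantum membership queries and zero excess error under the uniform distribution.

If $\C$ has VC dimension $V\ge1$, Sauer's lemma lets us take $m\le V\ell(V)$. Then $\ell(m)\ge\ell(V)-\ln\ell(V)\ge\ell(V)/2$. The learner therefore makes $O(\sqrt{NV\ell(V)})$ queries in general. It makes $O(\sqrt{NV})$ queries when the best concept has error rate at most $(V/N)^c$, for any constant $c>0$.

There is also an interpretation in terms of lossy compression. Consider any scheme that reads all of $x$ and encodes it in $b>\log_2N$ bits, and let $\C$ be the range of its decoder. With $O(\sqrt{Nb})$ queries we reconstruct every $x$ at least as accurately as the scheme does. For example, $O(n^{3/2}\sqrt r)$ queries to an arbitrary $n\times n$ binary matrix yield a matrix at least as close to it as its best approximation of rank $r\ge1$ over $\mathbb F_2$.

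\section{Discussion and open questions}

The main question left open is whether $O(Q)$ queries give zero excess error on every input. Theorem~\ref{thm:main} falls short of this when $d/N$ is larger than every fixed power of $\nu$. At a constant error rate our multiplier $K$ is constant, and the repair procedure saves nothing. We do not know whether the extra factor $\sqrt{\ell(m)}$ is necessary there.

We have not determined the complexity for general $M\le N$. With the promise it is $\Theta(\sqrt M)$ \cite{AIK+04,Kot14}, and Proposition~\ref{prop:two} shows that without the promise it must also depend on $N$.

The exponent $1/40$ in Theorem~\ref{thm:proper} has not been optimized. The case of polynomial $M$ and small $\eps$, which our lower bound does not cover, may be difficult. If $\C$ consists of $0^N$ and the indicator vectors of the edges of a graph, it includes graph collision on inputs with fewer than $1/\eps$ marked vertices.

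Finally, our algorithms enumerate $\C$, so they are efficient only in their use of queries. Since the output need not be a candidate, hardness of finding the nearest candidate does not immediately rule out time-efficient versions for structured sets.

\appendix

\section{Lower bound for finding a candidate}

We prove the lower bound in Theorem~\ref{thm:proper}. For $\eps>1/8$ it follows from Theorem~\ref{thm:kothari}, so assume $\eps\le1/8$. We hide a row of an orthogonal array among random symbols, an idea that Belovs and \v{S}palek used for the $k$-sum problem \cite{BS13}. The symbols are written in unary, which makes each one expensive to learn. The analysis tracks the set of symbols on which the state depends, in the spirit of Zhandry's recording method \cite{Zha19}.

\subsection{The hard instance}

Let $s$ be the largest multiple of $20$ with $s\le k/4$. Put $H=\lfloor s/(4\eps)\rfloor\ge2s$, and let $n$ be the largest power of two with $nH\le N$. Then
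\begin{equation}\label{eq:n}
n>\frac N{2H}\ge\frac\eps\nu\ge\eps^{-39}.
\end{equation}
Write $[n]=\{1,\dots,n\}$, and index $nH$ of the $N$ positions by $[H]\times[n]$. For $v\in[n]^H$, let $x(v)$ have ones at the positions $(i,v_i)$ and zeros elsewhere.

Since $\sum_{i\le s/10}\binom si\le2^{0.47s}<2^{s/2}$, there is a binary $s/2\times s$ matrix in which any $s/10$ columns are linearly independent. Stacking $\log_2n$ words of its row space gives a set $\Gamma\subseteq[n]^s$ with $|\Gamma|\le n^{s/2}$. Any $s/10$ coordinates of a uniformly random element of $\Gamma$ are independent and uniform.

For each $P=\{i_1<\dots<i_s\}\subseteq[H]$ and each $c\in\Gamma$, put into $\C$ the string whose ones are $(i_1,c_1),\dots,(i_s,c_s)$. Then
\[
\ln|\C|\le\ln\binom Ns\le s\,\ell(s)\le\frac k4\bigl(\ell(m)+\ln(4\ell(m))\bigr)\le m.
\]
If $y\in\C$ shares $o$ ones with $x(v)$, their distance is $H+s-2o$.

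Let $\mu_0$ be the uniform distribution on $v$. Let $\mu_P$ draw $v|_P$ uniformly from $\Gamma$, and the other coordinates independently and uniformly. Under $\mu_P$ we have $d=H-s$. Since $\eps H\le s/4$, any valid output then has $o\ge7s/8$. Under $\mu_0$, the probability that some candidate has $o>3s/4$ is at most
\[
\binom Hs n^{s/2}\,2^sn^{-3s/4}\le\Bigl(\frac{6H}{s\,n^{1/4}}\Bigr)^s\le2^{-s},
\]
by \eqref{eq:n}. We can compute $o$ for the output with $s$ further queries. An algorithm for our problem therefore distinguishes $\mu_0$ from $\Ex_P\,\mu_P$, for uniformly random $P$, with advantage at least $1/2$.

\begin{lemma}\label{lem:indist}
An algorithm making $T\le H\sqrt n/1000$ queries distinguishes $\mu_0$ from $\Ex_P\,\mu_P$ with advantage at most $H\exp(-s/100)$.
\end{lemma}

If $k\ge c_0\ln(2/\eps)$ and $c_0$ is large enough, this advantage is below $1/2$. By \eqref{eq:n}, the $s$ extra queries are at most $H\sqrt n/2000$. The original algorithm must therefore make $\Omega(H\sqrt n)=\Omega(\sqrt{NH})=\Omega(Q/\sqrt\eps)$ queries. It remains to prove the lemma.

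\subsection{Proof of Lemma~\ref{lem:indist}}

Use the phase form $\mathcal O$ of the oracle. The states of the algorithm satisfy $\psi_{t+1}=U_{t+1}\mathcal O\psi_t$, and we regard them as vector-valued functions of $v$. Norms are in $L^2(\mu_0)$ unless stated otherwise. Let $J_i$ average over $v_i$. Every function has an orthogonal decomposition
\[
\psi=\sum_{S\subseteq[H]}\psi^S,\qquad\psi^S=\prod_{i\in S}(I-J_i)\prod_{i\notin S}J_i\,\psi,
\]
in which $\psi^S$ depends only on $v|_S$. Operators that do not depend on the input preserve $S$, and $\psi_0=\psi_0^\emptyset$.

On the subspace where position $(i,c)$ is queried, $\mathcal O=I-2R$, where $R$ multiplies by the indicator of $v_i=c$. Note that $\|RJ_i\|=1/\sqrt n$. On this subspace, define
\[
\mathcal O_+=(I-J_i)\mathcal OJ_i,\qquad\mathcal O_-=J_i\mathcal O(I-J_i).
\]
Set both to zero on the remaining query states, where $\mathcal O$ is the identity, and put $\mathcal O_0=\mathcal O-\mathcal O_+-\mathcal O_-$. Then $\mathcal O_+$ adds one element to $S$, $\mathcal O_-$ removes one, and $\mathcal O_0$ preserves $S$. The query subspaces are orthogonal, so $\|\mathcal O_\pm\|\le2/\sqrt n$ and $\|\mathcal O_0\|\le1$.

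\paragraph{The state depends on few coordinates of $P$.}
Let $\Lambda$ multiply $\psi^S$ by $2^{|S|}$. Then $\Lambda\mathcal O\Lambda^{-1}=\mathcal O_0+2\mathcal O_++\frac12\mathcal O_-$ has norm at most $1+5/\sqrt n$. Hence, for $t\le T$,
\[
\sum_S4^{|S|}\|\psi_t^S\|^2\le\exp(10T/\sqrt n)\le\exp(H/100).
\]
For fixed $S$ we have
\[
\Ex_P\,2^{|S\cap P|}=\sum_{S'\subseteq S}\Pr[S'\subseteq P]\le(1+s/H)^{|S|}\le\bigl(4^{|S|}\bigr)^{s/H}.
\]
Put $j=s/20-1$. Jensen's and Markov's inequalities give
\begin{equation}\label{eq:tail}
\Ex_P\sum_{S:|S\cap P|\ge j}\|\psi_t^S\|^2\le2^{-j}\exp(s/100)\le2\exp(-s/50).
\end{equation}

\paragraph{Such a state cannot detect the planted symbols.}
Fix $P$. Let $\Pi_b$ project onto the components with $|S\cap P|=b$, and let $\Pi=\sum_{b\le j}\Pi_b$. Define
\[
\xi_t=(\Pi\mathcal O-\mathcal O\Pi)\psi_t=(\Pi_j\mathcal O_-\Pi_{j+1}-\Pi_{j+1}\mathcal O_+\Pi_j)\psi_t,\qquad\Delta_P=\sum_{t<T}\|\xi_t\|.
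\]
Then $\|\xi_t\|\le(2/\sqrt n)\|(\Pi_j+\Pi_{j+1})\psi_t\|$. By \eqref{eq:tail},
\begin{equation}\label{eq:Delta}
\Ex_P\,\Delta_P\le\frac{2T}{\sqrt n}\cdot\sqrt2\exp(-s/100)\le\frac H4\exp(-s/100).
\end{equation}

Suppose a function $\phi$ has only components with $|S\cap P|\le s/20$. Then $\|\phi(v)\|^2$ is a sum of terms that each involve at most $s/10$ coordinates of $P$. So $\phi$ has the same norm in $L^2(\mu_P)$ as in $L^2(\mu_0)$. This applies to every $\xi_t$. It also applies to $A\Pi\psi_T$, where $A$ is the accepting projector.

We have the identity of functions
\[
(I-\Pi)\psi_{t+1}=U_{t+1}\bigl(\mathcal O(I-\Pi)\psi_t-\xi_t\bigr).
\]
Both $U_{t+1}$ and $\mathcal O$ are unitary for each $v$, and $(I-\Pi)\psi_0=0$. Hence $(I-\Pi)\psi_T$ has norm at most $\Delta_P$ under \emph{both} measures. The two norms of $A\psi_T$ therefore differ by at most $2\Delta_P$. Their squares are the acceptance probabilities, which differ by at most $4\Delta_P$. Averaging over $P$ and using \eqref{eq:Delta} proves the lemma.\qed

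\section{Lower bound for two candidates}\label{app:two}

Write bits as $\pm1$, and let $\C$ consist of the two constant strings. An output $z$ is valid exactly when $\sum_iz_ix_i\ge|\sum_ix_i|$. Suppose an algorithm makes $T\ge1$ queries and succeeds with probability at least $2/3$.

Draw the $x_i$ independently with mean $b$, and let $p(b)=\Pr[\sum_iz_i>0]$. This is a polynomial of degree at most $2T$ \cite{BBC+01}, with values in $[0,1]$ on $[-1,1]$. Bernstein's inequality for polynomials gives $|p'(b)|\le2T$ for $|b|\le1/2$. With $\beta=1/(40T)$, we get $|p(\beta)-p(-\beta)|\le0.1$. So for some $b\in\{\beta,-\beta\}$, the event $b\sum_iz_i\le0$ has probability at least $0.45$. Fix this $b$.

By Chebyshev's inequality, $|\sum_ix_i|\ge\beta N-10\sqrt N$ with probability at least $0.99$. Thus, with probability at least $0.45-1/3-0.01>0.1$,
\begin{equation}\label{eq:Y}
Y_z:=\sum_iz_i(x_i-b)\ge\beta N-10\sqrt N.
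\end{equation}

We now bound the second moment of this quantity. Put $\sigma=\sqrt{1-b^2}$. The functions $\chi_S=\prod_{i\in S}\bigl((x_i-b)/\sigma\bigr)$ are orthonormal, and for each fixed $z$,
\[
Y_z\chi_S=\sigma\sum_{i\notin S}z_i\chi_{S\cup\{i\}}+\sigma\sum_{i\in S}z_i\chi_{S\setminus\{i\}}-2b\Bigl(\sum_{i\in S}z_i\Bigr)\chi_S.
\]
Restrict these three operators to polynomials of degree at most $T$. By their absolute row and column sums, their norms are at most $\sqrt{N(T+1)}$, $\sqrt{NT}$ and $2\beta T$.

The part $\psi_z(x)$ of the final state that outputs $z$ has degree at most $T$, and $\sum_z\|\psi_z\|^2=1$. The second moment of $Y_z$, over both the input and the output, is therefore $\sum_z\|Y_z\psi_z\|^2=O(NT)$. Together with \eqref{eq:Y}, this gives $N/(40T)=O(\sqrt{NT})$. Hence $T=\Omega(N^{1/3})$, which completes the proof of Proposition~\ref{prop:two}.\qed

\end{document}
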